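\documentclass[prb,aps,amsmath,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\eref}[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Integrable matrices reproduce the joint spectra of random matrices\\ at three couplings but not at four}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Hermitian $N\times N$ matrix $H(u)=T+uV$, $N\ge3$, is integrable if it has a nontrivial commuting partner linear in $u$. It is type-1 if it has no $u$-independent symmetry and the largest possible number of such partners. We show that any three spectra that a Hermitian $T+uV$ takes at three values of $u$ are also those of a real symmetric type-1 matrix, provided they are nondegenerate and obey no partial trace identity. The reason is a variational principle: with three such spectra fixed, every minimizer of the ground state energy at a fourth coupling is type-1. For almost every realizable triple of spectra, the number of inequivalent type-1 solutions equals the sum of the Betti numbers of the space of all inequivalent solutions. It is at least $1+(N-1)(N-2)/2$ and can equal $(N-1)!$. We obtain rotationally invariant type-1 ensembles whose joint level distribution at three given couplings is exactly that of independent Gaussian $T$ and $V$. Three is optimal. At four couplings, a single polynomial in the levels vanishes for all integrable matrices of all types and is almost surely nonzero for Gaussian ones.
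\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Energy levels are the standard diagnostic of quantum integrability. Agreement with random matrix theory (RMT)~\cite{mehta} is read as a sign of chaos, and Poisson statistics as a sign of conservation laws. The integrable matrix ensembles of Yuzbashyan, Shastry and Scaramazza~\cite{YSS} make it possible to ask how much this diagnostic can establish in principle, because they place integrable and random matrices on the same rotationally invariant footing. The aim of this paper is to find the largest number of values of the coupling at which an integrable ensemble can have exactly the joint spectra of RMT. The answer is three.

We use the notion of integrability developed in Refs.~\onlinecite{shastry,OWY,OY,YS}. Throughout, $N\ge3$, and a \textit{pencil} is an $N\times N$ Hermitian matrix $H(u)=T+uV$ linear in a real coupling $u$. Let $Z(H)$ be the real vector space of pencils that commute with $H(u)$ at every $u$. Discounting $\openone$ and $u\openone$, the number of integrals is
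\begin{equation}
n(H)=\dim Z(H)-2,
\end{equation}
and $H$ is \textit{integrable} if $n(H)\ge2$. If $H(u)$ is nondegenerate at one value of $u$, it is nondegenerate at all but finitely many, so the elements of $Z(H)$ also commute with each other. If moreover $H$ has no $u$-independent symmetry, i.e., commutes with no constant matrix other than multiples of $\openone$, it is of \textit{type} $M=N-n(H)$. Type-1 is the case of the most integrals.

Type-1 matrices were constructed by Shastry~\cite{shastry} and solved exactly by Owusu, Wagh and Yuzbashyan~\cite{OWY}. Owusu and Yuzbashyan~\cite{OY} gave an ansatz for higher types. Reference~\onlinecite{YSS} showed that a type-1 family is the commutant of a \textit{reduced Hamiltonian} $\ket{\gamma}\bra{\gamma}+uE$, and defined an ensemble in which $V$ is drawn from the Gaussian orthogonal or unitary ensemble (GOE, GUE). This ensemble therefore agrees with RMT at one coupling, $u=\infty$. That a type-1 matrix can be prescribed at one coupling was already noted in Ref.~\onlinecite{YS}. Numerically, the level statistics of the ensemble become Poissonian very close to this single point~\cite{SSY}.

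These works leave open what happens at several couplings. A type-1 matrix has about $3N$ parameters, which is the size of three spectra. However, the levels depend on the parameters nonlinearly, and counting does not tell which triples of spectra occur. For higher types the parameter counts of Refs.~\onlinecite{OY,YS} rest partly on numerical evidence, so they do not provide a rigorous ceiling either.

To state the results, fix distinct couplings $u_1,u_2,u_3$ and let $c_a=\prod_{b\ne a}(u_a-u_b)^{-1}$. Denote the levels of $H(u_a)$ by $\alpha^a_1\le\dots\le\alpha^a_N$, and call $\alpha=(\alpha^1,\alpha^2,\alpha^3)$ the \textit{triple} of $H$. Linearity in $u$ gives
\begin{equation}
\sum_{a=1}^3c_aH(u_a)=0,\qquad \sum_{a=1}^3c_a\sum_{i=1}^N\alpha^a_i=0 .
\label{trace}
\end{equation}
Triples thus lie in a hyperplane of dimension $3N-1$, and ``almost every triple'' refers to its Lebesgue measure. A triple is \textit{admissible} if it is the triple of some pencil. It is \textit{nonresonant} if its three spectra are nondegenerate and
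\begin{equation}
\sum_{a=1}^3c_a\sum_{i\in I_a}\alpha^a_i\ne0\quad\text{whenever}\quad 0<|I_1|=|I_2|=|I_3|<N .
\label{nonres}
\end{equation}
This excludes finitely many hyperplanes.

We show in Sect.~\ref{variational} that every admissible nonresonant triple belongs to a real symmetric type-1 matrix. In Sect.~\ref{number} we count these matrices for almost every triple, and in Sect.~\ref{pdf} we use them to build type-1 ensembles that agree with RMT at three couplings. In Sect.~\ref{four} we prove that no ensemble of integrable matrices, of any type, does so at four.

The description of admissible triples is Horn's problem, solved by Klyachko~\cite{klyachko} and by Knutson and Tao~\cite{KT}. It is known that real symmetric matrices realize all of them~\cite{fulton}. We use neither result. Speyer~\cite{speyer} and Cao and Woerdeman~\cite{CW} related Horn's problem to interpolation by hyperbolic plane curves. Hurtubise \textit{et al.}~\cite{HJRSW} studied its solution space for $N=3$ as a classical integrable system. To our knowledge, the role of type-1 matrices in this problem has not been noticed before. The idea of counting them by an Euler characteristic is modeled on the count of rational curves on K3 surfaces by Yau and Zaslow~\cite{YZ} and Beauville~\cite{beauville}.

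\section{Commuting partners as relations among level shifts}
\label{shifts}

Our results at three and at four couplings come from the same observation, which holds for all types. Take $k\ge3$ distinct couplings $u_1,\dots,u_k$, with $c_a$ defined by the same product as above. Let $\Phi_k$ send a pencil to the list of its $kN$ levels at these couplings. Let $Z_m(H)$ be the space of Hermitian matrix polynomials of degree at most $m$ that commute with $H(u)$ at every $u$. Thus $Z_1(H)=Z(H)$, and $Z_0(H)$ consists of the constant Hermitian matrices that commute with $H$.

\begin{lemma}
\label{relations}
(a) Let $K_1,\dots,K_k$ be Hermitian matrices with $[K_a,H(u_a)]=0$. Then
\begin{equation}
\sum_{a=1}^kc_a\Tr K_a\,\delta H(u_a)=0\quad\text{for every pencil }\delta H
\label{relation}
\end{equation}
if and only if there is a $K\in Z_{k-3}(H)$ with $K(u_a)=K_a$ for all $a$.

(b) If all $H(u_a)$ are nondegenerate, the differential of $\Phi_k$ at $H$ has
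\begin{equation}
\mathrm{rank}\,d\Phi_k=kN-\dim Z_{k-3}(H).
\label{rank}
\end{equation}
For real symmetric $H$ the same holds when $\Phi_k$ is restricted to real symmetric pencils.
\end{lemma}

\begin{proof}
Equation~(\ref{relation}) says that $\sum_ac_aK_a=\sum_ac_au_aK_a=0$. Equivalently, the coefficients of $u^{k-1}$ and $u^{k-2}$ vanish in the interpolating polynomial
\[
K(u)=\sum_ac_aK_a\prod_{b\ne a}(u-u_b).
\]
In that case $[K(u),H(u)]$ has degree at most $k-2$ and $k$ zeros, so it vanishes. This proves (a).

By first-order perturbation theory, $\delta\alpha^a_i=\Tr P^a_i\,\delta H(u_a)$, where $P^a_i$ are the eigenprojectors of $H(u_a)$. A linear relation $\sum_{a,i}c_a\kappa^a_i\,\delta\alpha^a_i=0$ is therefore \eref{relation} with $K_a=\sum_i\kappa^a_iP^a_i$. These are all the Hermitian matrices that commute with $H(u_a)$. By (a), the space of relations is isomorphic to $Z_{k-3}(H)$. If $H$ is real symmetric, so are the $K_a$, and it suffices to test \eref{relation} on real symmetric $\delta H$.
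\end{proof}

Apply this with $k=3$. A pencil with a nonresonant triple has no proper $u$-independent invariant subspace, because \eref{trace} for its restriction to such a subspace would contradict \eref{nonres}. It thus has no $u$-independent symmetry, and $d\Phi_3$ has the full rank $3N-1$ allowed by \eref{trace}. Hence, for admissible nonresonant $\alpha$, the set
\begin{equation}
\mathcal M_\alpha=\{\text{complex Hermitian pencils with triple }\alpha\}
\end{equation}
is a nonempty smooth manifold with tangent space $\ker d\Phi_3$. It is closed and bounded, and so compact.

We also need to know that this situation is typical. The proof is in Appendix~\ref{appA}.

\begin{lemma}
\label{generic}
Consider either real symmetric or complex Hermitian pencils. Those with $n(H)=1$ and nondegenerate $H(u_1),\dots,H(u_k)$ form an open set of full measure. The preimage under $\Phi_3$ of a null set of triples is null. In particular, almost every pencil has a nonresonant triple.
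\end{lemma}

\section{Variational construction of type-1 matrices with three prescribed spectra}
\label{variational}

A shift of $u$ does not change $n(H)$, so we set $u_1=0$ from now on. We first recall the construction of Refs.~\onlinecite{OWY,YSS} in the form we need. Let
\begin{equation}
\Lambda(u)=\Pi+uE,\qquad L(u)=\frac{\Lambda(u)}{u}=E+\frac{\Pi}{u},\qquad \Pi=\ket{\gamma}\bra{\gamma},
\label{reduced}
\end{equation}
with $E$ Hermitian and $\ket\gamma$ a unit vector. Suppose that $\ket\gamma$ is \textit{cyclic} for $E$, i.e., the vectors $E^m\ket\gamma$ span $\mathbb C^N$. Then in a suitable orthonormal basis $E=\mathrm{diag}(\eps_1,\dots,\eps_N)$ with $\eps_1<\dots<\eps_N$, and all components $\gamma_j$ are positive.

The equation $[\Lambda(u),T+uV]=0$ splits into $[E,V]=0$, $[E,T]=[V,\Pi]$ and $[\Pi,T]=0$. The first makes $V=\mathrm{diag}(d_1,\dots,d_N)$. The second fixes the off-diagonal part of $T$. The third says $T\ket\gamma=t\ket\gamma$ and fixes the diagonal. Thus $Z(\Lambda)$ is the $(N+1)$-dimensional space of real symmetric pencils
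\begin{equation}
H_{ij}(u)=\gamma_i\gamma_j\frac{d_i-d_j}{\eps_i-\eps_j}\quad(i\ne j),\qquad
H_{ii}(u)=t+ud_i-\sum_{j\ne i}\gamma_j^2\frac{d_i-d_j}{\eps_i-\eps_j},
\label{type1}
\end{equation}
with arbitrary real $d_j$ and $t$. Define
\begin{equation}
f(\lam)=\sum_j\frac{\gamma_j^2}{\lam-\eps_j},\qquad \eta(\lam)=t+\sum_j\frac{d_j\gamma_j^2}{\lam-\eps_j}.
\label{feta}
\end{equation}
For complex $u\ne0$, cyclicity prevents an eigenvector of $L(u)$ from being orthogonal to $\ket\gamma$. The eigenvector for an eigenvalue $\lam$ is therefore proportional to $\varphi_j=\gamma_j/(\lam-\eps_j)$, and substitution gives
\begin{equation}
f(\lam)=u,\qquad H(u)\ket\varphi=\eta(\lam)\ket\varphi .
\label{solution}
\end{equation}
In particular, $\Lambda(u)$ is nondegenerate at real $u\ne0$, so $Z(\Lambda)$ is commutative.

The next lemma shows that nonresonance makes cyclicity automatic. Write $\Pi_H$ for the projector onto the ground state of $H(0)$.

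\begin{lemma}
\label{criterion}
For a pencil $H$ with a nonresonant triple, the following are equivalent.

(i) $H$ is type-1.

(ii) $H(u)$ commutes with $\Pi_H+uE$ for some Hermitian $E$.

(iii) $H(u)$ commutes with $\ket\gamma\bra\gamma+(u-u_*)E$ for some real $u_*$, unit vector $\ket\gamma$ and Hermitian $E$.

In this case $E$ in (ii) is unique up to adding a multiple of $\openone$, the ground state of $H(0)$ is cyclic for it, and $H$ is unitarily equivalent to a matrix of the form (\ref{type1}).
\end{lemma}

\begin{proof}
Assume (i), so that $\dim Z(H)=N+1$. The map $K\mapsto K(0)$ sends $Z(H)$ to the $N$-dimensional space of Hermitian matrices that commute with $H(0)$. Its kernel consists of the pencils $u\Omega$ with $\Omega\in Z_0(H)$, and so is spanned by $u\openone$. The map is therefore onto. This gives (ii) and the uniqueness of $E$. Clearly (ii) implies (iii).

Assume (iii), and use $u-u_*$ as the variable in \eref{reduced}. Let $W$ be the span of the vectors $E^m\ket\gamma$. Both $W$ and $W^\perp$ are invariant under $L$. On $W^\perp$ the eigenvalues of $L$ do not depend on the coupling. On $W$, a given number is an eigenvalue for at most one value of the coupling, by \eref{solution}. The two spectra are thus disjoint for all but finitely many couplings. At those couplings $H$ preserves $W$, and by linearity it does so at all couplings. Nonresonance forces $W=\mathbb C^N$, so $\ket\gamma$ is cyclic.

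Both $Z(\Lambda)$ and $Z(H)$ are now commutative and contain $\Lambda$ and $H$. They therefore coincide, and $n(H)=N-1$. This proves (i). The same argument applied to (ii) gives the remaining assertions.
\end{proof}

\begin{theorem}
\label{existence}
Let $\alpha$ be an admissible nonresonant triple and let $u_4$ be any fourth coupling. Every pencil that minimizes the ground state energy of $H(u_4)$ over $\mathcal M_\alpha$ is type-1 and is unitarily equivalent to a real symmetric pencil. In particular, $\alpha$ is the triple of a real symmetric type-1 matrix.
\end{theorem}

\begin{proof}
A minimizer $H$ exists by compactness. Let $\ket\psi$ be a normalized ground state of $H(u_4)$, which need not be unique. For any $H'\in\mathcal M_\alpha$, the expectation value $\bra\psi H'(u_4)\ket\psi$ is at least the ground state energy of $H'(u_4)$, and hence at least $\bra\psi H(u_4)\ket\psi$. So $H$ also minimizes this linear function of $H'$.

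The constraints that define $\mathcal M_\alpha$ have full rank. There are therefore Lagrange multipliers $\kappa^a_i$ with
\[
c_4\bra\psi\delta H(u_4)\ket\psi+\sum_{a=1}^3\sum_{i=1}^Nc_a\kappa^a_i\Tr P^a_i\,\delta H(u_a)=0
\]
for every pencil $\delta H$, where the nonzero constants $c_a$ now refer to the four couplings. This is \eref{relation} with $k=4$ and $K_4=\ket\psi\bra\psi$. By Lemma~\ref{relations}(a), $H$ has a commuting partner linear in $u$ that equals $\ket\psi\bra\psi$ at $u_4$. That is condition (iii) of Lemma~\ref{criterion}.
\end{proof}

The reduced Hamiltonian of Ref.~\onlinecite{YSS} is thus the Lagrange multiplier of an extremal problem in which integrability was not assumed.

Some restriction on $\alpha$ is necessary. For example, if the ordered eigenvalues of a sum of two Hermitian matrices are the sums of their ordered eigenvalues, then the two matrices commute, and the pencil has a $u$-independent symmetry. However, only the absence of symmetry is lost at resonance. \textit{Every admissible triple is the triple of a real symmetric pencil contained in an $(N+1)$-dimensional space of mutually commuting real symmetric pencils that includes $\openone$ and $u\openone$.} Indeed, by Lemma~\ref{generic} the triple is a limit of admissible nonresonant ones. The type-1 matrices $H_m$ that Theorem~\ref{existence} supplies for these are bounded. Along a subsequence, $H_m$ converges and $Z(H_m)$ converges in the Grassmannian. Commutation relations pass to the limit.

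\section{Number of type-1 matrices with three prescribed spectra}
\label{number}

Let $\nu(\alpha)$ be the number of type-1 matrices with triple $\alpha$, up to unitary equivalence. For admissible nonresonant $\alpha$, the unitary group modulo phases acts freely on $\mathcal M_\alpha$. The space of all inequivalent solutions
\begin{equation}
X_\alpha=\mathcal M_\alpha/U(N)
\end{equation}
is therefore a compact manifold of dimension $2N^2-(3N-1)-(N^2-1)=(N-1)(N-2)$. Write $\chi$ for the Euler characteristic and $b_j$ for the rational Betti numbers.

\begin{theorem}
\label{count}
For almost every admissible triple,
\begin{equation}
\nu(\alpha)=\chi(X_\alpha)=\sum_jb_j(X_\alpha)\ \ge\ 1+\frac{(N-1)(N-2)}{2}.
\label{nu}
\end{equation}
There is a nonempty open set of admissible triples on which $\nu(\alpha)=(N-1)!$ almost everywhere.
\end{theorem}

The rest of this section and Appendix~\ref{appB} contain the proof.

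\subsection{Type-1 matrices as equilibria of a flow}

We first introduce coordinates. Let $\theta=(\eps,\gamma,d,t)$ range over
\[
\eps_1<\dots<\eps_N,\quad\sum_j\eps_j=0,\qquad \gamma_j>0,\quad\sum_j\gamma_j^2=1,\qquad (d,t)\in\mathbb R^{N+1},
\]
and let $H_\theta$ be the matrix (\ref{type1}). Let $\Theta$ be the open subset on which $H_\theta$ has a nonresonant triple and $t$ is the lowest eigenvalue of $H_\theta(0)$. By Lemma~\ref{criterion}, the points of $\Theta$ correspond one-to-one to equivalence classes of type-1 matrices with nonresonant triples. The map
\begin{equation}
\Phi(\theta)=\Phi_3(H_\theta)
\end{equation}
is a smooth map between manifolds of dimension $3N-1$, and $\nu(\alpha)$ is the number of points in $\Phi^{-1}(\alpha)$.

Now consider the vector field
\begin{equation}
\xi(H)=i[\Pi_H,V]=i\Big[\frac{\Pi_H}{u},H(u)\Big].
\label{flow}
\end{equation}
It generates a Lax flow of the kind familiar from the classical Gaudin model~\cite{BBT}. At $u_2$ and $u_3$ it is a commutator with $H(u_a)$, and at $u_1=0$ its diagonal elements in the eigenbasis of $H(0)$ vanish. So $\xi$ is tangent to $\mathcal M_\alpha$. It is covariant under changes of basis and descends to a smooth vector field $\bar\xi$ on $X_\alpha$.

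The class of $H$ is a zero of $\bar\xi$ exactly when $\xi(H)=-i[E,H(u)]$ for some Hermitian $E$, that is, when
\[
[\Pi_H+uE,H(u)]=0 .
\]
By Lemma~\ref{criterion}, \textit{the zeros of $\bar\xi$ are precisely the type-1 matrices with triple $\alpha$.}

We prove in Appendix~\ref{appB} that for almost every $\alpha$ the linearization of $\bar\xi$ at each zero has no real eigenvalue. Its eigenvalues then form complex conjugate pairs, so its determinant is positive. Every zero is therefore isolated and has index $+1$. The Poincar\'e--Hopf theorem~\cite{milnor} equates the sum of the indices with the Euler characteristic, and gives $\nu(\alpha)=\chi(X_\alpha)$.

\subsection{Topology of the solution space}

The matrices $c_aH(u_a)$ lie on three fixed conjugation orbits and add up to zero. Hence $X_\alpha$ is the symplectic quotient of the product $\mathcal O$ of these orbits by $G=SU(N)$~\cite{knutson}. We use two theorems of Kirwan~\cite{kirwan}. For a Hamiltonian action of a compact connected group $G$ on a compact symplectic manifold $\mathcal O$, the rational equivariant cohomology $H_G^*(\mathcal O)$ is isomorphic to $H^*(\mathcal O)\otimes H^*(BG)$ as a graded vector space. If the stabilizers on the zero level of the moment map are finite, $H^*_G(\mathcal O)$ surjects onto the rational cohomology of the quotient.

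Here $\mathcal O$ is a product of flag manifolds, and neither $\mathcal O$ nor $BG$ has cohomology in odd degrees. The odd Betti numbers of $X_\alpha$ therefore vanish, which is the second equality in \eref{nu}. The powers of the symplectic form give $b_{2j}\ge1$ for $0\le2j\le(N-1)(N-2)$, which is the inequality. For $N=3$, $X_\alpha$ is a connected surface with $b_1=0$, so almost every admissible triple belongs to exactly two type-1 matrices.

It remains to find triples with $\chi(X_\alpha)=(N-1)!$. By \eref{trace}, $H(u_3)=A+B$, where $A$ and $B$ are fixed nonzero multiples of $H(u_1)$ and $H(u_2)$. Let $a$, $b$, $s$ be the spectra of $A$, $B$, $A+B$ in decreasing order, with $a$ and $b$ nondegenerate. Let $S$ be the set of pairs $(A,B)$ with spectra $a,b$ for which $A+B$ is diagonal with strictly decreasing entries. By the symplectic cross-section theorem~\cite{GS}, $S$ is a symplectic manifold on which the diagonal unitary matrices act with moment map $s$. The space $X_\alpha$ is a level set of $s$ divided by this torus.

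The level $s=a+b$ is the single point $A=\mathrm{diag}\,a$, $B=\mathrm{diag}\,b$, since this is the case of equality in $\Tr AB\le\sum_ia_ib_i$. The tangent space of $S$ at this point consists of off-diagonal $\delta A=-\delta B$, with one complex coordinate for each $i<j$. The equivariant Darboux theorem~\cite{GS} provides nearby coordinates $z_{ij}$, $i<j$, in which the torus acts by $z_{ij}\mapsto\tau_iz_{ij}\tau_j^{-1}$ and
\[
s=a+b-\sum_{i<j}|z_{ij}|^2(e_i-e_j).
\]
Here $e_i$ are the coordinate vectors, and the signs are fixed by $\sum_is_i^2\le\sum_i(a_i+b_i)^2$.

Take $w=a+b-s$ small, with $w_1,\dots,w_{N-1}>0$. By compactness of the orbits, the whole level set lies in the coordinate chart. Its equations are
\[
\sum_{j>i}|z_{ij}|^2=w_i+\sum_{j<i}|z_{ji}|^2,\qquad i=1,\dots,N-1 .
\]
Each row $(z_{ij})_{j>i}$ has an arbitrary direction and a positive length determined by the earlier rows. The phase $\tau_1$ acts only on the first row. Forgetting the direction of that row thus makes $X_\alpha$ a bundle with fiber $\mathbb{CP}^{N-2}$ over the corresponding space for $N-1$. By induction $\chi(X_\alpha)=(N-1)!$. Choose such an $\alpha$ to be nonresonant, which is possible for generic $a$, $b$ and $w$. The manifold $X_\alpha$ keeps its diffeomorphism type for nearby triples, because $\Phi_3$ is a proper submersion there. This completes the proof of Theorem~\ref{count}.

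\section{Probability density function of a type-1 ensemble with random matrix spectra}
\label{pdf}

Let $\mathcal G$ be a rotationally invariant ensemble of real symmetric or complex Hermitian pencils with a probability density in the matrix elements of $T$ and $V$. The main example has $T$ and $V$ drawn independently from the GOE or the GUE. By Lemma~\ref{generic}, the triple of a pencil from $\mathcal G$ has a density $p(\alpha)$.

\begin{theorem}
\label{ensemble}
For any three distinct couplings there is a rotationally invariant ensemble of type-1 matrices, in the same symmetry class as $\mathcal G$, whose $3N$ levels at these couplings have the same joint distribution as in $\mathcal G$. Each matrix $H(u_a)$ separately has the same distribution as in $\mathcal G$. One such ensemble is $UH_\theta U^\dagger$, where $U$ is a Haar orthogonal or unitary matrix and $\theta\in\Theta$ is independent of $U$ with density
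\begin{equation}
P(\theta)=\frac{p(\Phi(\theta))}{\chi(X_{\Phi(\theta)})}\left|\det\frac{\partial\Phi}{\partial\theta}\right| .
\label{PDF}
\end{equation}
\end{theorem}

\begin{proof}
For any bounded measurable function $F$, the change of variables formula gives
\[
\int_\Theta F(\Phi(\theta))P(\theta)\,d\theta=\int F(\alpha)\,p(\alpha)\,\frac{\nu(\alpha)}{\chi(X_\alpha)}\,d\alpha=\int F(\alpha)\,p(\alpha)\,d\alpha .
\]
The $\alpha$ integrals run over admissible nonresonant triples, and the last step is Theorem~\ref{count}. So $P$ is normalized and produces the required distribution of levels. Conjugation by $U$ preserves the type and the levels and makes the ensemble invariant. Finally, the distribution of a single invariant random matrix is determined by that of its eigenvalues.
\end{proof}

In words, one draws a pencil from $\mathcal G$, records its three spectra, and picks uniformly one of the finitely many type-1 matrices that share them. The agreement is exact at every $N\ge3$ and includes all correlations between the three spectra. Since $\theta$ has a density, the ensemble is not confined to a lower-dimensional subfamily of type-1 matrices. It is a different measure from that of Ref.~\onlinecite{YSS}, so there is no conflict with the numerical results of Ref.~\onlinecite{SSY}.

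\section{Four couplings and higher types}
\label{four}

One might hope to match a fourth spectrum by giving up some integrals. We now show that this fails even if only one nontrivial partner is kept.

Here and in Appendix~\ref{appB} we use standard facts about semialgebraic sets, i.e., sets defined by polynomial equations and inequalities~\cite{BCR}. Their images under semialgebraic maps are semialgebraic and of no larger dimension. The dimension of such a set is at most that of its image plus that of the largest fiber, and equals the dimension of its real Zariski closure. The domain of a semialgebraic map splits into finitely many semialgebraic manifolds on each of which the map is smooth of constant rank. The maps $\Phi_k$ and $\Phi$ are semialgebraic.

\begin{theorem}
\label{nogo}
Fix four distinct couplings.

(a) The nondegenerate quadruples of spectra of pencils with at least $n$ integrals form a set $\Sigma_n\subset\mathbb R^{4N}$ of dimension at most $4N-n-2$. For type $M$ this bound is $3N+M-2$.

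(b) There is a polynomial $Q$ in the $4N$ levels that vanishes for every integrable pencil and is nonzero for almost every real symmetric and almost every complex Hermitian pencil.

Consequently, the joint distribution of the four spectra in any ensemble of integrable matrices is singular with respect to that in $\mathcal G$.
\end{theorem}

\begin{proof}
On pencils with four nondegenerate spectra, \eref{rank} reads
\begin{equation}
\mathrm{rank}\,d\Phi_4=4N-n(H)-2 .
\label{rank4}
\end{equation}
Those with $n(H)\ge n$ form a semialgebraic set. Split it into manifolds on which the restriction of $\Phi_4$ has constant rank. Each of these ranks is at most $4N-n-2$, and so is the dimension of each image. This proves (a).

The real Zariski closure of $\Sigma_2$ has dimension at most $4N-4$. It is the zero set of one polynomial $Q_0$, the sum of the squares of its defining equations. Set
\[
Q=Q_0\prod_{a=1}^4\prod_{i<j}(\alpha^a_i-\alpha^a_j).
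\]
This vanishes for all integrable pencils, degenerate or not. On the open set of full measure in Lemma~\ref{generic}, the product is nonzero and $\Phi_4$ has constant rank $4N-3$. Locally, $\Phi_4$ is there a submersion onto a manifold of dimension $4N-3$, in which the zero set of $Q_0$ is null. Its preimage is therefore null, which proves (b). The event $Q=0$ has probability one in an integrable ensemble and zero in $\mathcal G$.
\end{proof}

The proof uses no parametrization of integrable matrices. It therefore also covers the families of higher type that lie outside the ansatz of Refs.~\onlinecite{OY,YSS}.

\section{Discussion}

The agreement between integrable and random matrices at one coupling in Ref.~\onlinecite{YSS} extends to the joint spectra at three couplings and no further. The threshold is abrupt. Almost surely, three random matrix spectra are compatible with $N-1$ integrals, while four are incompatible with even one nontrivial commuting partner. Equation~(\ref{rank4}) also gives the type a spectral meaning. Among pencils with four nondegenerate spectra, the integrable ones are exactly those at which the rank of $\Phi_4$ drops below its generic value, and each additional integral lowers it by one.

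A fractional linear change of $u$, followed by multiplication by the denominator, preserves the type and rescales each spectrum. One of the three couplings may therefore be $u=\infty$. In particular, any nonresonant solution of Horn's problem for the spectra of $T$, $V$ and $T+V$ is realized by a real symmetric pair for which $T+uV$ is type-1. Theorems~\ref{existence} and~\ref{count} also say something about nonintegrable Hamiltonians. Given almost any admissible triple, the best possible lower bound on the ground state energy at another coupling is the minimum over a finite list of exactly solvable matrices, and the list does not depend on that coupling.

Several questions remain open. Theorem~\ref{nogo} concerns exact levels and their joint distribution. It does not say how precisely four spectra must be measured to exclude integrability, and it does not rule out an integrable ensemble whose spectra at many couplings are each separately of Wigner--Dyson form. We have not determined how $\nu(\alpha)$ grows with $N$ for Gaussian triples, or the level statistics of the ensemble (\ref{PDF}) between the three chosen couplings.

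\appendix

\section{A generic pencil has no nontrivial commuting partner}
\label{appA}

Here we prove Lemma~\ref{generic}. That $n(H)=1$ generically is well known~\cite{OY,YS}, and we include an argument for completeness. Degeneracy of some $H(u_a)$ and the inequality $n(H)\ge2$ are each expressed by polynomial equations on $T$ and $V$. It suffices to exhibit one real symmetric pencil for which neither holds.

Let $V=\mathrm{diag}(v_1,\dots,v_N)$ have distinct entries, and let $T$ be real tridiagonal with all $T_{i,i+1}\ne0$. Then $H(u)$ is a Jacobi matrix and is nondegenerate at every $u$. If $T'+uV'$ commutes with it, then $V'$ is diagonal and
\[
T'_{ij}=T_{ij}\,\frac{v_i'-v_j'}{v_i-v_j},\qquad i\ne j .
\]
So $T'$ is tridiagonal with $T'_{i,i+1}=r_iT_{i,i+1}$. The $(i,i+2)$ entry of $[T,T']=0$ gives $r_{i+1}=r_i\equiv r$. After subtracting $rH$, we are left with a scalar $V'$ and a diagonal $T'$ that commutes with $T$, and is therefore scalar too. Thus $n(H)=1$.

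A pencil with $n(H)=1$ has no $u$-independent symmetry $\Omega$, since otherwise $\openone$, $u\openone$, $\Omega$ and $u\Omega$ (with $\Omega$ chosen Hermitian) would be independent elements of $Z(H)$. By \eref{rank}, $\Phi_3$ is a submersion into the hyperplane of triples on an open set of full measure. Preimages of null sets are therefore null. Resonant triples form a null set, which completes the proof.

\section{For almost every triple, the linearized flow has no real eigenvalue}
\label{appB}

We first specify the triples to be discarded. Call $\theta\in\Theta$ \textit{exceptional} if there are complex numbers $\lam\ne\lam'$ with
\begin{equation}
\mathrm{Re}\,\lam=\mathrm{Re}\,\lam',\qquad f(\lam)=f(\lam')\notin\mathbb R,\qquad\eta(\lam)=\eta(\lam').
\label{exceptional}
\end{equation}
We claim that the exceptional set, which is semialgebraic, has dimension at most $3N-2$.

Fix the $2N-2$ parameters $(\eps,\gamma)$. For each real $\mu\ne0$, the rational functions $f(\lam)$ and $f(\lam+i\mu)$ have different poles, so they agree at finitely many points. The pairs $(\lam,\lam')$ that satisfy the first two conditions thus form a set of dimension at most one. For each such pair the third condition reads
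\begin{equation}
\sum_j\frac{d_j\gamma_j^2}{q(\eps_j)}=0,\qquad q(x)=(\lam-x)(\lam'-x).
\label{node}
\end{equation}
These are two independent real equations on $d$, unless all $q(\eps_j)$ lie on one real line through the origin. In that case, for some real $\phi$, the real polynomial $\mathrm{Im}[e^{i\phi}q(x)]$ of degree at most two has $N\ge3$ zeros and vanishes. As $q$ is monic, it then has real coefficients. Since $\lam$ is not real, $\lam'=\bar\lam$, so $f(\lam)=f(\lam')=\overline{f(\lam)}$, contrary to \eref{exceptional}. Counting $(\eps,\gamma)$, the pair, $d$ and $t$ gives at most $(2N-2)+1+(N-2)+1=3N-2$ dimensions, as claimed.

The image of the exceptional set under $\Phi$ is therefore null. So is the set of critical values of $\Phi$, by Sard's theorem. Let $\alpha$ be an admissible nonresonant triple outside both sets, and let $H=H_\theta$ represent a zero of $\bar\xi$ on $X_\alpha$. Let $\Pi$, $E$, $\Lambda$ and $L$ be as in \eref{reduced}.

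The vector field $H'\mapsto\xi(H')+i[E,H']$ on $\mathcal M_\alpha$ also projects to $\bar\xi$, and it vanishes at $H$. Its linearization thus projects to that of $\bar\xi$. Call a tangent vector \textit{trivial} if it is an infinitesimal change of basis, $[Y,H(u)]$ with $Y$ constant and antihermitian. A real eigenvalue $\mu$ of the linearization of $\bar\xi$ would give a nontrivial $\delta H$, tangent to $\mathcal M_\alpha$, such that
\begin{equation}
i[L(u),\delta H(u)]+i[\delta L(u),H(u)]=\mu\,\delta H(u),\qquad\delta L(u)=\delta E+\frac{\delta\Pi}{u}.
\label{linear}
\end{equation}
Here $\delta\Pi$ is the derivative of $\Pi_H$ along $\delta H$, and the constant Hermitian matrix $\delta E$ accounts for the quotient by $U(N)$. We show that every tangent solution of \eref{linear} with real $\mu$ is trivial.

\subsection{The case $\mu=0$}

Equation~(\ref{linear}) is now the linearization of $[\Lambda,H]=0$. Choose a smooth path $\Lambda_\sigma=\Pi_\sigma+uE_\sigma$ through $\Lambda$, with $\Pi_\sigma$ rank-one projectors and with derivative $\delta\Pi+u\,\delta E$ at $\sigma=0$. Cyclicity is an open condition, so the spaces $Z(\Lambda_\sigma)$ have constant dimension $N+1$ and vary smoothly. Choose a smooth path $H_\sigma\in Z(\Lambda_\sigma)$ through $H$.

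Its derivative $\dot H$ at $\sigma=0$ solves the same equation as $\delta H$, so $\delta H-\dot H\in Z(\Lambda)$. Add $\sigma K_\sigma$ to $H_\sigma$, where $K_\sigma\in Z(\Lambda_\sigma)$ is a smooth path starting at $\delta H-\dot H$. We then have $\dot H=\delta H$.

Diagonalizing $E_\sigma$ gives $H_\sigma=U_\sigma H_{\theta_\sigma}U_\sigma^\dagger$ for small $\sigma$, with smooth $U_\sigma$ and $\theta_\sigma\in\Theta$. Since $\delta H$ is tangent to $\mathcal M_\alpha$, we have $d\Phi(\dot\theta)=d\Phi_3(\delta H)=0$. But $\alpha$ is a regular value of a map between manifolds of equal dimension, so $\dot\theta=0$. Hence $\delta H$ is trivial.

\subsection{The case $\mu\ne0$}

Let $D(u)=\mu-i\,\ad_{L(u)}$, where $\ad_LY=[L,Y]$. For real $u\ne0$, the operator $\ad_{L(u)}$ is self-adjoint in the Hilbert--Schmidt inner product. So $D(u)$ is invertible there, with $\|D(u)^{-1}\|\le1/|\mu|$. Define the rational matrix function
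\begin{equation}
Y(u)=D(u)^{-1}\big(i\,\delta L(u)\big).
\label{Y}
\end{equation}
It is antihermitian at real $u\neq0$. Equation~(\ref{linear}) reads $D\,\delta H=[i\,\delta L,H]$. Since $[L,H]=0$, the operator $D$ commutes with $\ad_H$, and therefore
\begin{equation}
\delta H(u)=[Y(u),H(u)].
\label{gauge}
\end{equation}
It remains to show that $Y$ is constant, i.e., that it has no poles on the Riemann sphere. The bound on $D^{-1}$ excludes poles at infinity and at real $u\ne0$, and allows at most a simple pole at $u=0$.

Near zero write $Y=R/u+Y_0+O(u)$. The terms of order $u^{-2}$ and $u^{-1}$ in $DY=i\,\delta L$ are
\[
[\Pi,R]=0,\qquad \mu R-i[E,R]-i[\Pi,Y_0]=i\,\delta\Pi .
\]
Multiply the second equation by $R^\dagger$ and take the trace. The matrix $R^\dagger$ is block diagonal with respect to $\Pi$, while $[\Pi,Y_0]$ and $\delta\Pi$ are block off-diagonal, so these two terms drop out. The number $\Tr R^\dagger[E,R]$ is real. Taking the real part leaves $\mu\Tr R^\dagger R=0$, and so $R=0$.

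Finally, suppose that $Y$ has a pole at a nonreal point $u_*$, with leading Laurent coefficient $R\ne0$. Both $\delta L$ and $\delta H$ are regular there, so Eqs.~(\ref{Y}) and (\ref{gauge}) give
\[
[L(u_*),R]=-i\mu R,\qquad[H(u_*),R]=0 .
\]
The commuting matrices $L(u_*)$ and $H(u_*)$ can be made triangular simultaneously. It follows that the joint eigenvalues of their adjoint actions are differences of their own joint eigenvalues. By \eref{solution}, the latter are the pairs $(\lam,\eta(\lam))$ with $f(\lam)=u_*$. Hence there are $\lam$ and $\lam'$ with
\[
\lam-\lam'=-i\mu,\qquad f(\lam)=f(\lam')=u_*,\qquad\eta(\lam)=\eta(\lam').
\]
This makes $\theta$ exceptional, contrary to the choice of $\alpha$. So $Y$ is constant, and $\delta H$ is trivial by \eref{gauge}.

\end{document}
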